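# Passive soft-reset controllers without convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Le and Teel showed that a strictly passive hard-reset controller can be implemented by a passive differential inclusion, provided that its energy function is strongly convex and the reset gain is large. We remove both requirements by adding one scalar state. The data need only be continuous and vanish at the origin, with jumps that land in the flow set. The energy function need only be continuous, positive definite and radially unbounded, with nonnegative supply at the zero state. For every positive gain, the new controller is strictly passive, and it reproduces the hard-reset flows when initialized with at least their energy. Under minimum phase and detectability assumptions, it globally asymptotically stabilizes passive plants that have a positive definite, radially unbounded energy function. An example shows that the additional state cannot be avoided in general. A version with $2n+2$ states, where $n$ is the original order, also converges on finite intervals to hard-reset solutions with finitely many non-grazing jumps. This requires Lipschitz closed-loop flows and an arbitrarily small initial energy surplus. The original inclusion lacks this convergence property even for a quadratic energy function.

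## I. Introduction

A reset controller follows a differential equation until its state and input meet a given condition, at which point the state is reassigned. The idea goes back to Clegg's integrator [1] and to first-order reset elements [2]. Such controllers are now usually modeled as hybrid systems [3], [4], and energy and passivity arguments for them appear in [5], [6]. Teel [7] proposed replacing the jumps of a linear reset system by a high-gain term that pulls the state toward its reset value. Le and Teel [8] developed this "soft reset" for nonlinear passive controllers. They assume locally sector bounded data, a quadratic jump condition, and a strongly convex, continuously differentiable energy function that is dissipative on an enlargement of the flow set. They prove that the soft-reset inclusion is strictly passive for a large enough gain [8, Thm. 1], and that it then stabilizes detectable passive plants [8, Thm. 2]. Later work treats max-of-quadratics certificates [9] and input-to-state stability [10]. It keeps the same type of inclusion, and relies on certificates that decrease in the direction of the reset.

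In this work, we show that one additional state makes convexity unnecessary. Differentiability, the sector bounds, the quadratic jump condition, the enlarged flow set and the lower bound on the gain are removed as well. The price is the additional state and a slightly smaller output dissipation function, which can be made to approach the original one. Under the hypotheses of [8], with a suitable gain and initialization, the additional state never intervenes and the controller of [8] is recovered.

The additional state is an energy tank [11], [12]. It is well known that a tank can make any control action passive, at the risk of disconnecting the controller when it empties. Leaking tanks appear in [13], and passivation by a variable feedthrough appears in [14]. What has to be shown here is that a tank can coexist with exact reproduction of the flows, a well-posed inclusion, and global asymptotic stability from every initial state, including an empty tank. Our convergence result adapts the sample-then-transfer idea of Branicky [15]. Other continuous representations of jumps are given in [16], [17], where passivity is not the objective.

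Section III specifies the hard-reset controllers. Section IV gives the implementation and its passivity, Section V its interconnection with a passive plant, and Section VI the convergence result. Section VII shows by example that the inclusion of [8] can be unstable for every gain without convexity, and that one additional state is the minimum.

## II. Notation

We write $|x|$ for the Euclidean norm, $[a]_+:=\max\{a,0\}$ and $\operatorname{sat}(a):=\min\{1,[a]_+\}$. We set $\operatorname{SGN}(a):=\{\operatorname{sign}a\}$ for $a\neq0$ and $\operatorname{SGN}(0):=[-1,1]$. The pair $(x,u)$ is abbreviated to $z$. Inputs are continuous functions of time.

An inclusion is *well posed* if its right-hand side is upper semicontinuous with nonempty, compact, convex values. We use the following standard facts [18], [19]. A well-posed inclusion has a local solution from each initial state, and bounded maximal solutions are defined on $[0,\infty)$. In the time-invariant case, the $\omega$-limit set of such a solution is nonempty and compact, and it contains a solution defined on $[0,\infty)$.

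## III. Passive hard-reset controllers

We consider controllers with state $x\in\mathbb R^n$, input $u\in\mathbb R^m$ and output $y\in\mathbb R^m$:

$$
\dot x=f(z),\ \ z\in C;\qquad x^+=g(z),\ \ z\in D;\qquad y=h(z),\tag{1}
$$

where $C:=\{z:\varphi(z)\le0\}$ and $D:=\{z:\varphi(z)\ge0\}$. Let $\Delta(z):=g(z)-x$. A *flow* is a function $z(\cdot)$ on an interval that stays in $C$ and satisfies $\dot x=f(z)$.

**Assumption 1.**

1. (*Continuous data*) The functions $f,g,h,\varphi$ are continuous, and $f(0)=g(0)=0$.
2. (*Jumps land in the flow set*) If $z\in D$, then $(g(z),u)\in C$.
3. (*Passivity*) There are continuous, positive definite functions $V$ and $\rho$, with $V$ radially unbounded, such that $s(z):=h(z)^Tu-\rho(h(z))$ satisfies
$$
V(x(t_2))-V(x(t_1))\le\int_{t_1}^{t_2}s(z(t))\,dt\quad\text{along flows, for }t_1\le t_2,\tag{2a}
$$
$$
V(g(z))\le V(x)\quad\forall z\in D,\tag{2b}
$$
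$$
s(0,u)\ge0\quad\forall u\in\mathbb R^m.\tag{2c}
$$
4. (*Minimum phase and detectable*) Each bounded flow on $[0,\infty)$ with $h(z(t))\equiv0$ satisfies $z(t)\to0$. ∎

Item 2 shows that $\Delta(z)\ne0$ outside $C$. If $(0,u)\in D$, then (2b) forces $g(0,u)=0$, so $(0,u)\in C$ by item 2. Hence

$$
z\notin C\Rightarrow\Delta(z)\neq0,\qquad (0,u)\in C\ \ \forall u,\qquad (0,u)\in D\Rightarrow\Delta(0,u)=0.\tag{3}
$$

Also, (2c) gives $h(0)=0$.

Suppose $V$ is continuously differentiable and $\langle\nabla V(x),f(z)\rangle\le s(z)$ on $C$. Then (2a) follows by integration, and (2c) follows from (3) and $\nabla V(0)=0$. Thus items 1–3 are implied by the corresponding items of [8, Assumption 1]. Item 4 is the condition of [8], stated for continuous inputs, which is the form in which the proof of [8, Thm. 2] uses it. Absolutely continuous inputs suffice when the plant output map is locally Lipschitz.

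**Example 1.** Let $n=m=1$, and let $V$ be smooth, positive definite and radially unbounded, with finitely many critical points. Take

$$
f(z)=u-V'(x),\quad g(z)=0,\quad h(z)=V'(x),\quad \varphi(z)=4x^2-u^2,\quad\rho(y)=y^2.\tag{4}
$$

Then $V'(x)f(z)=s(z)$ everywhere, and items 1–3 hold. Along a flow with zero output, $x$ rests at a critical point. So $u=0$, and $z\in C$ gives $x=0$. Hence item 4 holds too. ∘

## IV. Passive soft-reset controllers

With $\Lambda(z):=\operatorname{SGN}(\varphi(z))+1$ and a continuous gain $\gamma>0$, the controller of [8] is

$$
\dot x=f(z)+\gamma(z)\lambda\Delta(z),\qquad\lambda\in\Lambda(z),\qquad y=h(z).\tag{5}
$$

Along solutions, $\lambda(\cdot)$ can be taken measurable, by Filippov's selection lemma.

The added term moves $x$ along the segment toward $g(z)$. Without convexity, $V$ can rise along this segment even though (2b) holds. We therefore record the energy in a separate state. To cover (5) and the controller of Section VI together, we allow auxiliary states $\zeta$ and write $\xi:=(x,\zeta)\in\mathbb R^N$.

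A *reset mechanism* is a pair of continuous functions $F(\xi,u,\lambda)\in\mathbb R^N$ and $\ell(\xi,u,\lambda)\ge0$, affine in $\lambda\in[0,2]$, with the following properties.

- **(M1)** $F(0,0,\lambda)=0$ for all $\lambda$, and $\ell(0,u,\lambda)=0$ for $\lambda\in\Lambda(0,u)$.
- **(M2)** If $\lambda\in\Lambda(z)$ and $\ell(\xi,u,\lambda)=0$, then $z\in C$, $\zeta=0$ and $F(\xi,u,\lambda)=(f(z),0)$.
- **(M3)** If $z\in C$ and $\zeta=0$, then $\ell(\xi,u,0)=0$.

The *basic mechanism* has $N=n$ and

$$
F=f(z)+\gamma(z)\lambda\Delta(z),\qquad\ell=\tfrac12\lambda|\Delta(z)|^2.\tag{6}
$$

By (3), it satisfies (M1)–(M3) for every continuous gain $\gamma>0$, and in particular for every positive constant.

Fix a continuously differentiable, unbounded function $\alpha:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ such that

$$
\alpha(0)=0,\qquad\alpha'(r)>0\ \ (r>0),\qquad\lim_{r\downarrow0}\frac{\alpha'(r)}r=0,\qquad2\alpha(|x|)\le V(x).\tag{7}
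$$

Such a function always exists. Take $\alpha_1\in\mathcal K_\infty$ with $\alpha_1(|x|)\le V(x)$, and let $\alpha_2(r):=r^{-1}\int_0^r\alpha_1$. Then $\alpha_2\le\alpha_1$ is unbounded, and its derivative is continuous and positive for $r>0$. It suffices to set $\alpha'(r):=\frac12\min\{\alpha_2'(r),\,r^2/[1-r]_+\}$, with $1/0:=\infty$.

The additional state is $e\ge0$. With $r:=|\xi|$, the new energy function is

$$
W(\xi,e):=\alpha(r)+e.
$$

It is continuously differentiable, positive definite and radially unbounded on $\mathbb R^N\times\mathbb R_{\ge0}$. Fix $\kappa,\nu>0$, let $\bar F(\xi,u):=\max_{\lambda\in[0,2]}|F(\xi,u,\lambda)|$, and for $r>0$ define

$$
\theta:=\operatorname{sat}\!\Big(\frac e{\alpha(r)}\Big),\qquad k:=\kappa(1-\theta)\operatorname{sat}(r),\qquad d:=r+\Big[\bar F(\xi,u)-\frac{\kappa\operatorname{sat}(r)|u|^2}{2\alpha'(r)}\Big]_+ .
$$

For $r=0$, set $\theta:=1$, $k:=d:=0$ and $\xi/r:=0$. With $v:=h(\theta x,u)$, define the dissipated power

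$$
P:=\rho(v)+\tfrac12k|u|^2+(1-\theta)r\alpha'(r)+\nu\theta\big(\ell+[W-V(x)]_+\big).\tag{8}
$$

The proposed controller is

$$
\begin{aligned}
\dot\xi&=G:=F(\xi,u,\lambda)-(1-\theta)\,d\,\xi/r,\qquad\lambda\in\Lambda(z),\\
\dot e&=y^Tu-P-\alpha'(r)\langle\xi/r,G\rangle,\\
y&=v+ku.
\end{aligned}\tag{9}
$$

Note that $\theta=1$ exactly when $W\ge2\alpha(r)$. In that case the mechanism runs undisturbed:

$$
\dot\xi=F,\qquad y=h(z),\qquad\dot W=s(z)-\nu\big(\ell+[W-V(x)]_+\big).\tag{10}
$$

When $e$ is small, the feedthrough $ku$ draws in the power that $\xi$ needs in order to grow. This keeps the controller from being locked at an empty tank.

Finally, let $\rho_\kappa(y):=\min_{y'}\{\rho(y')+|y-y'|^2/(2\kappa)\}$. This function is continuous and positive definite, and it increases to $\rho$ as $\kappa\downarrow0$.

**Theorem 1.** *Let Assumption 1.1–1.3 hold. For every reset mechanism and all $\kappa,\nu>0$, the following statements hold.*

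1. *The output of (9) is a continuous function of $(\xi,e,u)$. The inclusion is well posed, and its solutions remain in $\mathbb R^N\times\mathbb R_{\ge0}$.*
2. *For all $(\xi,e,u)$ and $\lambda\in\Lambda(z)$,*
$$
\langle\nabla W,(\dot\xi,\dot e)\rangle=y^Tu-P\le y^Tu-\rho_\kappa(y),\tag{11}
$$
*and the inequality is strict when $z\notin C$.*
3. *For each flow $z(\cdot)$ starting at time $0$ and each $W_0\ge V(x(0))$, there is a solution of (9) with $W(0)=W_0$, $\xi=(x,0)$ and $y=h(z)$.*
4. *Suppose the mechanism is (6), $V$ is continuously differentiable, and*
$$
\langle\nabla V(x),F\rangle\le s(z)-\nu\ell\qquad\forall z,\ \forall\lambda\in\Lambda(z).\tag{12}
$$
*If $W(0)>V(x(0))$, then (9) and (5) generate exactly the same pairs $(x,y)$ for each input.*

*Proof.* 1) Consider $y$, $\dot\xi$ and $\dot e$ as functions on the closed set of all $(\xi,e,u,\lambda)$ with $e\ge0$ and $\lambda\in\Lambda(z)$. They are continuous where $r>0$. They are also continuous where $r=0<e$, because $\theta=1$ nearby.

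Now let $(\xi,e,u,\lambda)\to(0,0,u_0,\lambda_0)$ within this set. If $u_0=0$, then $\bar F\to0$ by (M1). If $u_0\ne0$, the bracket in $d$ eventually vanishes, because $r/\alpha'(r)\to\infty$. In both cases $d\to0$. The quantities $x$, $\operatorname{sat}(r)$, $\alpha'(r)$, $\ell$ and $[W-V(x)]_+$ also tend to zero. Every occurrence of the bounded factors $\theta$ and $\xi/r$ multiplies one of these quantities or $d$. This proves continuity.

The right-hand side is affine in $\lambda$, and $\Lambda$ has a closed graph and compact interval values. Hence the inclusion is well posed. It remains so if we extend it to $e<0$ by evaluating the right-hand side at $[e]_+$.

Suppose $e=0<r$. Then $\theta=0$ and $k=\kappa\operatorname{sat}(r)$, so

$$
y^Tu-P=s(0,u)+\tfrac12k|u|^2-r\alpha'(r),
$$
$$
\alpha'(r)\langle\xi/r,G\rangle\le\alpha'(r)(\bar F-d)\le\tfrac12k|u|^2-r\alpha'(r).
$$

Thus $\dot e\ge s(0,u)\ge0$. If $e=r=0$, then $\dot e=s(0,u)\ge0$ by (M1). Therefore $e$ cannot become negative.

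2) The equality in (11) is the definition of $\dot e$. Since $y-v=ku$ and $0\le k\le\kappa$, we have $\frac12k|u|^2\ge|y-v|^2/(2\kappa)$. It follows that

$$
P\ge\rho_\kappa(y)+(1-\theta)r\alpha'(r)+\nu\theta\ell .
$$

If $\theta<1$, the middle term is positive. If $\theta=1$ and $z\notin C$, the last term is positive by (M2).

3) Consider any solution of $\dot\xi=F(\xi,u,\lambda)$, $\lambda\in\Lambda(z)$, with $\zeta\equiv0$, along which

$$
V(x(t_2))-V(x(t_1))\le\int_{t_1}^{t_2}(s-\nu\ell)\,dt\qquad\forall t_1\le t_2.\tag{13}
$$

Let $\hat W$ solve the last equation of (10) along it, with $\hat W(0)=W_0\ge V(x(0))$. Put $M:=\hat W-V(x)$. By (13), the continuous function

$$
A(t):=M(t)+\nu\int_0^t[M]_+\,d\tau
$$

is nondecreasing. Hence $M$ is nondecreasing on any interval where it is negative, and so $M\ge0$ throughout. It follows that

$$
\exp(\nu t)M(t)-M(0)=\int_0^t\exp(\nu\tau)\,dA(\tau)\ge0.\tag{14}
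$$

In particular $\hat W\ge V(x)\ge2\alpha(|x|)$. The choice $e:=\hat W-\alpha(|x|)$ therefore gives a solution of (9) with $\theta\equiv1$.

For a flow, take $\lambda\equiv0$. Then $\ell=0$ and $F=(f,0)$ by (M3) and (M2), and (13) is (2a).

4) By (12), each solution of (5) satisfies (13), and so it lifts to a solution of (9). Conversely, consider a solution of (9) with $W(0)>V(x(0))$. It obeys (10) up to the first time at which $W=2\alpha(|x|)$. At such a time, (14) would give $W>V(x)\ge2\alpha(|x|)$. So no such time exists, and $(x,y)$ solves (5). ∎

Statement 4 covers the setting of [8]. If $V$ is strongly convex with modulus $\mu$, then (2b) gives $\langle\nabla V,\lambda\Delta\rangle\le-\mu\lambda|\Delta|^2$ for $\lambda\in\Lambda(z)$. Hence, if $\gamma_1$ is any gain supplied by [8, Thm. 1], then $\gamma=\gamma_1+\nu/(2\mu)$ satisfies (12).

## V. Negative feedback interconnection with a passive plant

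We connect (9) to a plant with state $x_p\in\mathbb R^{n_p}$:

$$
\dot x_p=f_p(x_p,u_p),\qquad y_p=h_p(x_p),\qquad u=-y_p,\qquad u_p=y.\tag{15}
$$

The plant hypotheses are those of [8].

**Assumption 2.**

1. (*Continuous data*) Both $f_p$ and $h_p$ are continuous.
2. (*Passive dynamics*) Some continuously differentiable, positive definite, radially unbounded $V_p$ satisfies $\langle\nabla V_p(x_p),f_p(x_p,u_p)\rangle\le y_p^Tu_p$ everywhere.
3. (*Detectability*) Bounded plant solutions on $[0,\infty)$ with $u_p\equiv y_p\equiv0$ converge to zero. ∎

**Theorem 2.** *Let Assumptions 1 and 2 hold. For every reset mechanism and all $\kappa,\nu>0$, the origin of (9), (15) is globally asymptotically stable on $\mathbb R^{n_p}\times\mathbb R^N\times\mathbb R_{\ge0}$. In particular, this holds for the mechanism (6) with any constant gain $\gamma>0$.*

*Proof.* The closed loop is well posed by Theorem 1.1, since $y$ does not depend on $\lambda$. The function $U:=V_p+W$ is positive definite and radially unbounded. By (11), it satisfies $\dot U\le-P\le0$ almost everywhere along solutions. Hence the origin is stable, and all maximal solutions are bounded and defined on $[0,\infty)$.

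Along a given solution, $U$ converges to some $c\ge0$. We show that $c=0$, following the two-stage invariance argument of [8].

The $\omega$-limit set of the given solution contains a bounded solution with $U\equiv c$. Along it, $P=0$ almost everywhere. Each term of (8) is nonnegative, so for almost all $t$,

$$
\theta=1,\qquad h(z)=v=0,\qquad\ell=0,\qquad W\le V(x).
$$

By (M2) and continuity, $z(\cdot)$ is a bounded flow with zero output, and $W\le V(x)$ for all $t$. Assumption 1.4 gives $x(t)\to0$ and $u(t)\to0$, and therefore $W(t)\to0$.

The $\omega$-limit set of this second solution thus lies in

$$
\{\xi=0,\ e=0,\ h_p(x_p)=0,\ V_p(x_p)=c\}.
$$

On this set $y=h(0)=0$. So the set contains a bounded plant solution with $u_p\equiv y_p\equiv0$ and $V_p\equiv c$. Assumption 2.3 now gives $c=0$. ∎

## VI. Convergence to hard resets

The reset term in (5) switches off as soon as the state re-enters the interior of $C$, so a reset need not be completed (see Section VII-C). We now give a mechanism that samples the jump and then carries it out in full.

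Fix constants $\gamma,\delta>0$, and let $\psi(z):=\min\{\varphi(z),|\Delta(z)|-\delta\}$. The auxiliary states are a memory $w\in\mathbb R^n$ and a latch $p\in\mathbb R$. With $\zeta:=(w,p)/\gamma$, define $F$ by

$$
\begin{aligned}
\dot x&=f(z)+\gamma\operatorname{sat}(p-4)\,w,\\
\dot w&=\gamma^2\operatorname{sat}(3-p)\big(\operatorname{sat}(p)\Delta(z)-w\big)-\gamma\operatorname{sat}(p-4)\,w,\\
\dot p&=\gamma\Big(11\max\big\{\operatorname{sat}(\gamma\psi(z)),\ \operatorname{sat}(p-3)\operatorname{sat}(\gamma|w|-1)\big\}-p\Big),
\end{aligned}\tag{16}
$$

and let $\ell:=\operatorname{sat}([\varphi(z)]_++|\zeta|)$.

If $\zeta=0$ and $z\in C$, then $\psi\le0$ and $F=(f,0)$. Together with (3), this verifies (M1)–(M3). Nothing depends on $\lambda$, so (9) becomes a differential equation with $2n+2$ states and a continuous right-hand side. Theorems 1 and 2 apply to it for all $\gamma,\delta>0$.

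In this section the plant has continuous data but need not be passive. Write $\chi:=(x_p,x)$ and $z=(x,-h_p(x_p))$. The hard-reset loop flows according to

$$
\dot\chi=\Phi(\chi):=\big(f_p(x_p,h(z)),\,f(z)\big).
$$

Consider a solution $\bar\chi$ of this loop on $[0,T]$, with finitely many jump times $0=t_0<t_1<\dots<t_J<t_{J+1}=T$ (the endpoints are not jumps). Call it *regular* if the following conditions hold.

- **(R1)** On each $[t_j,t_{j+1})$, and at $T$, either $\varphi(\bar z)<0$ or $\Delta(\bar z)=0$.
- **(R2)** Each jump is nonzero, and continuing the flow instead of jumping would give $\varphi>0$ on an open interval starting at the jump time.

These conditions exclude grazing. They allow jumps that land on the boundary of $C$ at a point fixed by the reset, as happens for the Clegg integrator.

**Theorem 3.** *Let Assumption 1.1–1.3 hold, let $\Phi$ be locally Lipschitz, and let $\bar\chi$ be regular on $[0,T]$. Fix $\kappa>0$, $W_0>V(\bar x(0))$, and $\delta>0$ smaller than the size of each jump of $\bar\chi$. Consider (9), (15), (16) with $\nu=1/\gamma$, started from $\chi(0)=\bar\chi(0)$, $\zeta(0)=0$ and $W(0)=W_0$.*

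*For large $\gamma$, every maximal solution is defined on $[0,T]$ and has $\theta\equiv1$ there. As $\gamma\to\infty$, uniformly over these solutions, $(\chi,y)$ stays bounded and $x_p\to\bar x_p$ uniformly on $[0,T]$. Moreover, $(x,y)\to(\bar x,h(\bar z))$ uniformly on compact subsets of $[0,T]$ that contain no jump time.*

*Proof.* We first study the *free loop*, consisting of (15), (16) and $y=h(z)$. Take any sequence $\gamma\to\infty$ and any corresponding maximal solutions. All limits refer to this sequence.

We always have $0\le p\le11$. Also $|w(t)|\le\sup_{[0,t]}|\Delta(z)|$, since $|w|$ cannot increase while $|w|\ge|\Delta(z)|$. So the solution continues, with $\zeta=O(1/\gamma)$, for as long as $\chi$ stays in a fixed bounded set.

Extend the $j$th flow arc of $\bar\chi$ to a solution $\bar\chi_j$ of $\dot\chi=\Phi(\chi)$ on $[t_j-\eta_0,t_{j+1}+\eta_0]$. For small $\eta_0>0$, conditions (R1) and (R2) give:

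- $\psi(\bar z_j)<0$ on $[t_j-\eta_0,t_{j+1})$, and also at $T$ if $j=J$;
- $\psi(\bar z_j)>0$ on $(t_{j+1},t_{j+1}+\eta_0]$ if $j<J$.

We prove by induction that there are times $a_j\to t_j$ such that $\chi$ is uniformly bounded on $[0,a_j]$ and

$$
\chi(a_j)\to\bar\chi_j(t_j),\qquad p(a_j)\le\tfrac12.\tag{17}
$$

For $j=0$, take $a_0=0$. Now assume (17) for some $j<J$, and let $\Delta_*:=\Delta(\bar z_j(t_{j+1}))$.

*Step 1: flowing.* Let $\tau$ be the first time after $a_j$ at which $p=4$, with $\tau=\infty$ if there is none. Until $\tau$ we have $\dot\chi=\Phi(\chi)$. By continuous dependence, $\chi-\bar\chi_j\to0$ uniformly on $[a_j,\min\{\tau,t_{j+1}+\eta_0\}]$.

Fix a small $\eta>0$ and let $\gamma$ be large. On $[a_j,\min\{\tau,t_{j+1}-\eta\}]$ we have $\psi<0$. There $\dot p=-\gamma p$ whenever $p\le3$, so $p\le\frac12$. Hence $\tau>t_{j+1}-\eta$.

If $\tau\ge t_{j+1}+\eta$, then $\gamma\psi\ge1$ on $[t_{j+1}+\eta/2,\,t_{j+1}+\eta]$. This gives $\dot p\ge7\gamma$ on that interval, which is impossible for large $\gamma$.

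Since $\eta$ is arbitrary, $\tau\to t_{j+1}$. The last time $\tau_0<\tau$ at which $p=1$ lies after $t_{j+1}-\eta$, so it also tends to $t_{j+1}$.

*Step 2: sampling.* On $[\tau_0,\tau]$ we have $1\le p\le4$, so

$$
\dot w=\gamma^2\operatorname{sat}(3-p)\,(\Delta(z)-w).
$$

Since $\dot p\le10\gamma$, the latch spends at least $1/(10\gamma)$ time units in $[1,2]$. Variation of constants gives

$$
|w(\tau)-\Delta_*|\le\exp(-\gamma/10)\,|w(\tau_0)-\Delta_*|+\sup_{[\tau_0,\tau]}|\Delta(z)-\Delta_*|\to0 .
$$

*Step 3: transfer.* After $\tau$, and for as long as $p\ge3$, we have $w(t)=\beta(t)w(\tau)$ with $\beta(t):=\exp\big(-\gamma\int_\tau^t\operatorname{sat}(p-4)\big)$. Consequently

$$
\chi(t)=\chi(\tau)+(1-\beta(t))\big(0,w(\tau)\big)+\int_\tau^t\Phi(\chi).\tag{18}
$$

Let $S_j$ be the segment from $\bar\chi_j(t_{j+1})$ to $\bar\chi_{j+1}(t_{j+1})$. The function $\Phi$ is bounded on a neighborhood of $S_j$. So (18) keeps $\chi$ within $o(1)$ of $S_j$ over any such interval of length $o(1)$.

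At time $\tau$ we have $p=4$ and $\gamma|w|>2$. While $p\ge4$ and $\gamma|w|\ge2$, the maximum in (16) equals $1$. Hence

$$
p(t)=11-7\exp(-\gamma(t-\tau))
$$

until the first time $\tau_1$ at which $\gamma|w|=2$. In particular, $p\ge5$ once $\gamma(t-\tau)\ge\ln(7/6)$. Therefore

$$
1\le\beta(t)\exp(\gamma(t-\tau))\le7/6\qquad\text{on }[\tau,\tau_1].
$$

Since $|w(\tau)|\to|\Delta_*|>0$, this gives $\gamma(\tau_1-\tau)=\ln\gamma+O(1)$. Thus $\tau_1\to t_{j+1}$, and $p(\tau_1)\ge10$ for large $\gamma$. By (18), $\chi(\tau_1)\to\bar\chi_{j+1}(t_{j+1})$.

*Step 4: release.* Choose a closed ball $B$ centered at $\bar\chi_{j+1}(t_{j+1})$ on which $\psi<0$. We follow the solution from $\tau_1$ while $\chi\in B$.

Since $\dot p\ge-\gamma p$, we have $p\ge5$ for a further time $(\ln2)/\gamma$. During this time $\dot w=-\gamma w$, so $\gamma|w|$ falls to $1$.

From then on the maximum in (16) is zero. Indeed, $|w|$ does not increase while $p\ge3$, and $\operatorname{sat}(p-3)=0$ when $p\le3$. So $\dot p=-\gamma p$, and $p\le\frac12$ at time $a_{j+1}:=\tau_1+(\ln44)/\gamma$.

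Throughout this step $|\dot\chi|\le|\Phi(\chi)|+2$. Hence $\chi$ moves by $O(1/\gamma)$ and does not leave $B$. This proves (17) for $j+1$.

For $j=J$, the first part of Step 1 gives $p\le\frac12$ and $\chi-\bar\chi_J\to0$ uniformly on $[a_J,T]$. The free loop therefore has all the asserted boundedness and convergence properties.

*Step 5: the tank does not intervene.* Along the free loop, let $\hat W$ solve the last equation of (10), with $\hat W(0)=W_0$. We have $\hat W\le W_0+T\sup|s(z)|$ and $\ell\le1$, so the term multiplied by $\nu=1/\gamma$ is bounded. By bounded convergence, uniformly on $[0,T]$,

$$
\hat W(t)\to\bar W(t):=W_0+\int_0^ts(\bar z).
$$

Let $M_0:=W_0-V(\bar x(0))>0$. By (2a), (2b) and (7),

$$
\bar W(t)\ge M_0+V(\bar x(t))\ge M_0+2\alpha(|\bar x(t)|),
$$

and this holds on both sides of each jump. On a segment, $|x|$ is largest at an endpoint. Hence $\bar W(t_{j+1})\ge M_0+2\alpha(|x|)$ at every point of $S_j$.

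Steps 1–4 and $\zeta=O(1/\gamma)$ now show that, for large $\gamma$, every maximal free solution satisfies

$$
\hat W\ge2\alpha(|\xi|)+M_0/2\quad\text{on }[0,T].\tag{19}
$$

A solution of (9), (15), (16) coincides with a free solution, with $W=\hat W$, up to the first time at which $W=2\alpha(|\xi|)$. That initial piece extends to a maximal free solution. So (19) and boundedness exclude both such a time and a finite escape in $[0,T]$. ∎

## VII. Illustrations

The controllers in subsections A and B satisfy every condition of [8, Assumption 1] except strong convexity.

### A. A linear controller that is unstable under soft resets for every gain

Let $n=2$, $m=1$, and

$$
f=(x_1,-x_2),\quad g=(0,3x_1),\quad h=u+x_1,\quad\varphi=x_1^2-x_2^2,\quad\rho(y)=y^2/2 .
$$

Then $s=(u^2-x_1^2)/2$, and jumps land in $C$. Bounded flows have $x_1\equiv0$ and $x_2\to0$, so Assumption 1.4 holds. Take

$$
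V:=13\sqrt Q,\qquad Q:=x_2^4+324x_1^2x_2^2+81[x_1^2-2x_2^2]_+^2 .
$$

This $V$ is continuously differentiable, positive definite and homogeneous of degree two. We check the energy inequalities in two regions.

- If $x_1^2\le2x_2^2$, then $Q\ge162x_1^4$, $Q\le(26x_2^2)^2$ and $\langle\nabla Q,f\rangle=-4x_2^4$. Hence $\langle\nabla V,f\rangle\le-x_2^2\le s$.
- If $x_1^2>2x_2^2$, then $Q=81x_1^4+325x_2^4$ and $\varphi>|x|^2/3$. At such points, $\varphi\le\varepsilon|z|^2$ with $\varepsilon\le1/6$ implies $|x|^2\le6\varepsilon u^2$. Since $\langle\nabla V,f\rangle+x_1^2/2\le L|x|^2$ for some $L$, we get $\langle\nabla V,f\rangle\le s$ when $\varepsilon$ is small.

In both regions $Q(x)\ge81x_1^4=Q(g(z))$, so (2b) holds. The flow inequality holds on the enlarged set $\{\varphi\le\varepsilon|z|^2\}$ used in [8].

Now run (5) with any gain and any input from $x(0)=(c,0)$, where $c>0$. With $a:=\gamma\lambda\ge0$ and $q:=x_2/x_1$,

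$$
\dot x_1=(1-a)x_1,\qquad\dot q=3a-2q .
$$

Since $a=0$ when $q>1$, the ratio $q$ stays in $[0,1]$. Hence

$$
\frac d{dt}\Big(\ln x_1+\frac q3\Big)=1-\frac{2q}3\ge\frac13,\qquad\text{so}\qquad x_1(t)\ge c\exp\big((t-1)/3\big).
$$

The closed-loop origin is therefore unstable for every gain and every plant. Also $x_1(t)\le c\exp(t)$, so the feedback $u=-x_1/2$ gives a solution on $[0,\infty)$. Along it $\int_0^tyu\to-\infty$, so (5) is not passive with any nonnegative energy function.

In contrast, Theorems 1 and 2 apply to (9) for every gain. Since $V\ge6|x|^2$, one can take $\alpha(r)=3r^3/(1+r)$.

### B. The additional state cannot be avoided

In Example 1, take

$$
V(x)=x^2(3x^2-20x+36)/12,\qquad V'(x)=x(x-2)(x-3).
$$

Consider any continuous-time controller whose only state is $x$, and suppose it has two properties:

- the flows of (4) in $\{\varphi<0\}$ are among its solutions, with the same output;
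- some function $S$ satisfies $S(x(t_2))-S(x(t_1))\le\int_{t_1}^{t_2}yu\,dt$ along all its solutions.

We show that it globally asymptotically stabilizes no plant satisfying Assumption 2.

Given $a\ne b$, apply a large constant input with the sign of $b-a$. The flow moves from $a$ to $b$ within $\{\varphi<0\}$, in time $O(1/|u|)$. Along it,

$$
\int yu\,dt=V(b)-V(a)+\int y^2dt .
$$

Letting $|u|\to\infty$ gives $S(b)-S(a)\le V(b)-V(a)$. Exchanging $a$ and $b$ shows that $S-V$ is constant.

In closed loop, $V_p+V$ is therefore nonincreasing. It has a strict local minimum at $(x_p,x)=(0,3)$, so continuous solutions starting there cannot leave.

Thus no choice of dynamics or output on $D$ can replace the additional state. By Theorems 1 and 2, one such state suffices.

### C. Sliding instead of resetting

In Example 1, take $V(x)=x^2/2$, so that [8] applies. Let $u\equiv4$ and $x(0)=0$. The hard-reset solution rises to $2$, jumps to $0$, and repeats with period $\ln2$. It is regular on any $[0,T]$ with $T$ not a multiple of $\ln2$.

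Under (5), however, $\dot x=4-x>0$ whenever $|x|<2$. After time $\ln2$ the state never falls below $2$, whatever the gain. For constant $\gamma\ge1/2$ it remains equal to $2$. So (5) does not converge to the hard-reset solution.

Theorem 3 applies with the constant input generated by $\dot x_p=0$, $y_p=-x_p$. For any $\delta\in(0,2)$ and $W_0>0$, the controller (9), (16) converges to the sawtooth, and it is strictly passive for every $\gamma$.

## VIII. Conclusions

A hard-reset controller that satisfies Assumption 1 has a strictly passive continuous-time implementation that reproduces its flows and globally stabilizes every plant satisfying Assumption 2. Neither convexity nor a large gain is needed. One additional state is sufficient for this and, in general, necessary. With $n+1$ further states, the implementation also converges to regular hard-reset solutions on finite intervals, given Lipschitz flows and an initial energy surplus. We have not treated convergence to grazing or Zeno solutions, and we do not claim that $2n+2$ states is minimal for convergence.
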